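# The $N^{4/3}$ Threshold for Langevin Matrix Completion with Spectral Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priors that act on singular values, such as the spectral scaled Student prior, are attractive in matrix completion because their posteriors can be explored by Langevin algorithms. We determine how many observations this approach needs in order to succeed from every starting point. For an $N\times N$ matrix of bounded rank the answer is $N^{4/3}$ up to logarithmic factors, although about $N$ observations suffice statistically. The lower bound is unconditional. It holds at every fixed temperature, for every mixture of polynomially regular priors that factorize over the singular values, and for all local samplers. The matching upper bound is attained in polynomial time by a modified Student prior with a large scale. With the small scale suggested by PAC-Bayesian theory, a chain started from the prior is trapped for superpolynomial time even with $N^2/\log^2N$ observations.

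## 1. Introduction

Matrix completion is the problem of estimating a low-rank $N\times N$ matrix from $n$ noisy entries. For rank $r$, the minimax mean squared error is of order $rN/n$, and convex penalization attains it up to a logarithm (Koltchinskii et al., 2011; Klopp, 2014). Bayesian procedures with comparable guarantees were first built from factorization priors (Mai and Alquier, 2015).

Dalalyan (2020) studied the spectral scaled Student prior, which has a smooth density on the whole matrix space and so allows Langevin Monte Carlo. Mai (2021) brought it to matrix completion, with a near-minimax oracle inequality and experiments in which Langevin iterations are much cheaper than Gibbs iterations. The posterior is not log-concave, and neither paper bounds the number of iterations. This leaves open the premise of the approach: can a prior of this kind give a posterior that is both statistically optimal and easy to explore?

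We show that it cannot, and we find the price. Every spectral prior incurs an error of order $\min\{1,N^{4/3}/n\}$, up to logarithms, because either its posterior or its sampler fails (Theorem 1). Conversely, with $N^{4/3}$ times a polylogarithmic number of observations, the Langevin diffusion for an explicit spectral prior recovers the matrix from any start (Theorem 2). To our knowledge, neither bound was known, even for the Student prior alone. Related work is discussed in Appendix A.1.

## 2. Bayesian matrix completion

### 2.1 Model

We observe independent pairs $(X_t,Y_t)$, $t=1,\dots,n$. The entry $X_t$ is drawn from an unknown distribution $\Pi$ on $\{1,\dots,N\}^2$, and $\mathbb E[Y_t\mid X_t]=M^*_{X_t}$. For a prior $\pi$ and a fixed $\beta>0$, the posterior is
$$\rho(dM)\propto e^{-H(M)}\pi(dM),\qquad H(M)=\frac\beta2\sum_{t=1}^n(Y_t-M_{X_t})^2 .$$
This is the posterior of Mai (2021) with $\lambda=\beta n/2$. It includes the Gaussian posterior and its fractional versions.

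We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The operator, nuclear and entrywise maximum norms are $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Put $q=n/N^2$ and $d=n/N$.

### 2.2 Low-rank promoting priors: the spectral class

Fix $A\ge3$. A *spectral prior* is a probability density
$$\pi(M)=\int\exp\Big(-\sum_{j=1}^Nf(s_j(M))\Big)\,\mathsf Q(df),$$
where the $s_j(M)$ are the singular values and $\mathsf Q$ is any measure on even functions that are $N^A$-Lipschitz on $[-2N,2N]$. The prior may depend on $N$, $n$ and $\beta$. The main example is the spectral scaled Student prior
$$\pi_\tau(M)\propto\det(\tau^2I+MM^\top)^{-(N+1)},\qquad \tau\ge 2N^{1-A}.$$
The class also contains nuclear-norm priors, smoothed Schatten priors, and hierarchical versions of these. Constants $c,C$ depend only on $\beta$ and $A$, and $N$ is assumed large in terms of them.

### 2.3 Langevin algorithms

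The Langevin diffusion is $dM(t)=\nabla\log\rho(M(t))\,dt+\sqrt2\,dW(t)$.

A *local sampler* is a Markov kernel, determined by the data, with two properties. It leaves $\rho$ invariant, and from any $M$ with $\|M\|\le N$ it moves by more than $1$ with probability at most $e^{-N}$. The gradient of $\log\rho$ is polynomially bounded near this ball. Hence the Metropolis-adjusted Langevin algorithm (MALA) and random-walk Metropolis with polynomially small steps are local. So is the diffusion observed on a polynomially fine time grid.

### 2.4 Theoretical guarantees

**Assumption 1.** $|Y_t|\le1$ and $\operatorname{rank}M^*\le r$.

**Assumption 2.** $1/2\le N^2\Pi_e\le2$ for every entry $e$.

**Theorem 1.** *Let $N\log^4N\le n\le N^2$ and*
$$\varepsilon=\frac{\min\{1,N^{4/3}/n\}}{\log^3N}.$$
*For every spectral prior, at least one of the following holds.*

*(a) The posterior does not contract. For $M^*=0$, uniform $\Pi$ and symmetric noise $Y_t=\pm\sigma$, where $\sigma^2=\min\{1,1/(2\beta)\}$, one has $\mathbb E\,\rho(\|M-M^*\|^2>\varepsilon N^2)\ge c$.*

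*(b) Every local sampler can be trapped. Let $M^*=\sqrt\varepsilon\,\mathbf 1\mathbf 1^\top$ be observed without noise. There are a distribution $\Pi$ with $\max_e|N^2\Pi_e-1|=o(1)$ and a deterministic start $M^0$ with $\|M^0\|_\infty=o(1)$ such that, with probability $1-o(1)$, all of the first $\exp(cN^{2/3})$ iterates have operator norm $o(\|M^*\|_{op})$.*

In case (b), every average $\hat M$ of these iterates has $\|\hat M-M^*\|^2\ge(1-o(1))\varepsilon N^2$, essentially the error of the zero matrix. Both examples satisfy Assumptions 1 and 2 with $r=1$.

For the converse, take a number $L\ge\max\{r,\log N\}$ and set
$$k=\lceil L^{34}N^{2/3}\rceil,\quad\tau^2=L^{57}k,\quad K=L^{42},\quad\delta=L^{-3},\quad\ell=L^{-49}N.$$
Consider the spectral prior $\pi\propto\pi_\tau e^{-P}$, where
$$P(M)=Kq\ell\sum_j\Big(\sqrt{\ell^2+s_j(M)^2}-\ell\Big)+\delta q\|M\|^2. \tag{1}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $L^{300}N^{4/3}\le n\le N^{3/2}$, and use the prior (1). With probability at least $1-1/N$ over the data, the following holds for every start with $\|M(0)\|\le N^A$ and every $T\ge N^C$:*
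$$\frac1{T-1}\int_1^T\frac{\mathbb E\|M(t)-M^*\|^2}{N^2}\,dt\le\frac1L .$$
*The expectation is over the Brownian motion. The same bound holds for a draw from $\rho$.*

Take $r=1$ and ask that both the posterior and the diffusion, from every start, reach error $\log^{-4}N$. By Theorem 1 no spectral prior achieves this for $N\log^4N\le n\le N^{4/3}$. By Theorem 2 one does at $n=N^{4/3}\log^{O(1)}N$. Thus the exponent $4/3$ is exact. We have not optimized the powers of $L$, and a sample larger than $N^{3/2}$ can be thinned.

The exponent can be understood as follows. A singular value $s$ whose vectors are uninformative costs about $B=qs^2$ in log-likelihood. Its vectors start to align with a signal of mean square $\varepsilon$ only when $B\gtrsim N^2/(\varepsilon n)$, so the prior must offset a barrier of this height. Under pure noise, a fixed fraction of the cost disappears and the offset becomes a reward. Singular values repel only logarithmically, so about $B$ of them then rise together, producing an error $B^2/n$. The two constraints meet at $\varepsilon=N^{4/3}/n$.

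The scope of the results is as follows. Alternative (a) concerns posterior draws and does not exclude an accurate posterior mean. Alternative (b) does not exclude accurate estimation from a warm start. Theorem 2 proves recovery, not mixing. For the Student prior with a small scale, (b) always occurs, and the start can even be a draw from the prior (Appendix A.2).

## 3. Conclusion

Spectral priors make gradient-based sampling easy to implement, but a guarantee from every start raises the sample size from about $N$ to about $N^{4/3}$. No choice of fixed temperature, penalty or hyperprior in the class avoids this loss. It remains open whether the rate $N^{4/3}/n$ is attained above the threshold, and how the threshold depends on a growing rank.

## Appendix A

### A.1 Further related works

The Student prior is the marginal of the Gaussian–Wishart model of Yang et al. (2018). Tolbert (2026) gives a polynomial-time sampler for a nuclear-norm posterior, with no claim of statistical optimality. For vectors, Castillo et al. (2015) showed that the Laplace prior contracts suboptimally. Moitra and Risteski (2020) analyse Langevin diffusion for factorized models near the optimal manifold. Gheissari et al. (2026) determine mixing times for the spherical rank-one model.

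Free energy barriers were used against local samplers by Ben Arous et al. (2020) and Bandeira et al. (2022), for specific priors. We follow them in passing from a barrier to an exit time, and we use planting in the spirit of Achlioptas and Coja-Oghlan (2008). What extends the barrier to all spectral priors is the comparison of two noise levels through Lemma 7.

Our upper bound starts from the small Fisher information of time averages (Balasubramanian et al., 2022; Liu et al., 2024). Its Step 4 is a positive-temperature analogue of the optimality arguments for low-rank factorizations of Burer and Monteiro (2005).

### A.2 Special cases: the Student prior and uniform sampling

Under $\pi_\tau$ one has $\mathbb E\|M\|^2=N^2\tau^2$ (Dalalyan, 2020, Lemma 1). The proof in Mai (2021) takes $\tau^2=2r/(Nn)$, which both statements below cover for bounded $r$.

**Corollary 3.** *For $\pi_\tau$ with $\tau^2\le\varepsilon/2$, alternative (b) of Theorem 1 holds.*

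**Theorem 4.** *Let $\pi=\pi_\tau$ with $\tau^2\le1/n$, and let $N\le n\le N^2/\log^2N$. Let $\Pi$ be uniform, and let $M^*=(\log N)^{-3/2}\mathbf 1\mathbf 1^\top$ be observed without noise. Start any local sampler from a draw of the prior. With probability $1-o(1)$, all of its first $\exp(c\min\{N^{2/3},N^2/n\})$ iterates have norm $o(\|M^*\|)$.*

### A.3 Proofs of the lower bounds

Write $M=U\operatorname{diag}(s)V^\top$, with columns $u_i,v_i$, and put $x_i=s_i^2$. Let $R_{ij}$ be the infinitesimal rotation $u_i\mapsto u_j$, $u_j\mapsto-u_i$. It preserves Haar measure, and
$$R_{ij}M=\Delta_{ij}:=s_iu_jv_i^\top-s_ju_iv_j^\top,\qquad\|\Delta_{ij}\|^2=x_i+x_j.$$
Writing $\nabla^2\Psi[\Delta]$ for the Hessian quadratic form, every smooth $\Psi$ satisfies
$$R_{ij}^2\Psi=\nabla^2\Psi[\Delta_{ij}]-s_iu_i^\top\nabla\Psi\,v_i-s_ju_j^\top\nabla\Psi\,v_j. \tag{2}$$

In this subsection $U,V\in SO(N)$ and $s\in\mathbb R^N$ is signed and unordered. Under the prior, $U,V$ are independent Haar matrices and $s$ has density
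$$w(s)=c_N\,\pi(\operatorname{diag}s)\prod_{i<j}|s_i^2-s_j^2|.$$

The group $SO(N)$ has Ricci curvature $(N-2)/4$. By the Bakry–Émery criterion, a density proportional to $e^\Psi$ on a product of such groups, with $\operatorname{Hess}\Psi\le N/8$, satisfies a log-Sobolev inequality with constant $C/N$ (Anderson et al., 2010, §4.4). This implies the Poincaré inequality, Gaussian concentration, and the moment bound of Aida and Stroock (1994):
$$\|f\|_{L^p}^2\le\|f\|_{L^2}^2+\frac{Cp}N\|\nabla f\|_{L^p}^2,\qquad p\ge2. \tag{3}$$

Fix parameters with
$$\theta^2\le\log^{-3}N,\qquad1\le B\le N^{2/3},\qquad\theta^2qB\le\log^{-3}N.$$
Put $\alpha=\beta q/2$, $b^2=B/q$, $\Gamma=\sqrt{\log N}$, and
$$\mathcal R=\{s:\|s\|_\infty\le b,\ \|s\|^2\le2\Gamma\theta^2N^2\}.$$
Define
$$g(M)=\frac1{N^2}\sum_ee^{-\beta(M_e-\theta)^2/2},\qquad\Psi(M)=n\log\frac{g(M)}{g(0)},\qquad F(s)=\log\int e^{\Psi(M)}dU\,dV.$$
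Let $\mathbb E_s$ denote expectation under $e^{\Psi-F(s)}dU\,dV$.

**Lemma 5.** *Uniformly over $s\in\mathcal R$:*

*(i) $\mathbb E_s\|M\|_\infty^2=o(1)$.*

*(ii) $-\alpha\|s\|^2\le F(s)\le-(1-o(1))\alpha\|s\|^2$.*

*(iii) If $B=N^{2/3}$ and $s'$ is obtained by moving $s_1$ to a point between $0$ and $s_1$, then $F(s)-F(s')\le-\alpha(\|s\|^2-\|s'\|^2)+o(B)$.*

*Proof.* Jensen's inequality gives $g(M)\ge\exp(-\beta\|M-\theta\mathbf 1\mathbf 1^\top\|^2/2N^2)$. This yields $g=1-o(1)$ on $\mathcal R$ and, after averaging over $U,V$, the lower bound in (ii). For $G=\nabla\Psi$, differentiation gives
$$\|G\|\le Cq\sqrt\Gamma\theta N,\qquad\|\nabla^2\Psi\|_{op}\le Cq,\qquad\nabla^2\Psi\preceq-\beta q+Cq(\theta^2+\|M\|_\infty^2). \tag{4}$$
The Hessian of $\Psi$ on $SO(N)^2$ is therefore at most
$$C(qb^2+b\|G\|)\le C\big(B+N\sqrt{\Gamma\theta^2qB}\big)=o(N).$$
So the log-Sobolev inequality holds under $\mathbb E_s$.

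By invariance under even permutations, a row or column of $M$ has mean squared norm $\|s\|^2/N$, and $\mathbb E_sM_e^2=\|s\|^2/N^2$. Row and column norms are $C\|s\|$-Lipschitz, so (3) bounds their $L^p$ norms by $C\sqrt{p/N}\|s\|$. They in turn bound the gradient of $M_e$. A second use of (3) gives
$$\|M_e\|_{L^p}\le Cp\|s\|/N. \tag{5}$$
Taking $p=\log N$ yields $\mathbb E_s\|M\|_\infty^2\le C\Gamma\theta^2\log^2N$, which proves (i).

Changing the signs of $u_i,v_i,u_j,v_j$ preserves $M$, so $Gv_i$ has mean zero. The differential of $Gv_i$ has two parts. The part from $v_i$ has Hilbert–Schmidt norm at most $\|G\|$. The part from $G$ has rank at most $N$ and norm at most $Cqb$. The Poincaré inequality gives
$$\mathbb E_s\|Gv_i\|^2\le\frac CN\big(\|G\|^2+Nq^2b^2\big)\le qN\zeta,\qquad\zeta:=C(\Gamma\theta^2q+B/N)=o(1), \tag{6}$$
and likewise for $G^\top u_i$.

Let $\varphi_i=s_i\partial_iF=\mathbb E_s[s_iu_i^\top Gv_i]$. Since $\int R_{ij}^2e^\Psi=0$, equations (2), (4) and part (i) give
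$$\varphi_i+\varphi_j\le-(2-o(1))\alpha(x_i+x_j)+2x_i\mathbb E_s(u_j^\top Gv_i)^2+2x_j\mathbb E_s(u_i^\top Gv_j)^2. \tag{7}$$
Summing over all pairs and using (6) gives $\sum_i\varphi_i\le-(2-o(1))\alpha\|s\|^2$. Integrating along the ray from $0$ to $s$ completes (ii).

For (iii), sum (7) over $j$ with $i=1$, and use $|\sum_j\varphi_j|\le\|G\|\|s\|\le C\Gamma\theta^2n$. This gives
$$\varphi_1\le-(2-o(1))\alpha x_1+C(B\zeta+\Gamma\theta^2n/N)\le-(2-o(1))\alpha x_1+CN^{1/3}.$$
Integrate against $ds_1/s_1$ where $|s_1|\ge1/N$, and use $|\partial_1F|\le\|G\|\le N$ elsewhere. The total error is $o(\alpha b^2)+CN^{1/3}\log N=o(B)$. ∎

The next lemma shows that noise weakens this confinement by a constant factor.

**Lemma 6.** *In the model of Theorem 1(a), let $\Phi(s)=\log\int e^{H(0)-H(M)}dU\,dV$. Then $\mathbb Ee^{\Phi(s)}\le1$ and $\mathbb E\Phi(s)\ge-\alpha\|s\|^2$ for all $s$. Moreover, there is $c_0=c_0(\beta)\in(0,1/4)$ such that*
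$$\mathbb E\Phi(s)\ge-(1-3c_0)\alpha\|s\|^2\qquad(s\in\mathcal R).$$

*Proof.* Let $H_j$ be $H(M)-H(0)$ computed from the first $j$ observations. Let $\Phi_j$ and $\mu_j$ be the corresponding log-partition function and Gibbs measure on $SO(N)^2$. Since $2\beta\sigma^2\le1$, we have $\mathbb Ee^{-H_j}\le1$ and $\mathbb Ee^{-2H_j}\le1$. Jensen's inequality gives $\mathbb E\Phi_j\ge-\alpha\|s\|^2$. This proves the first two claims.

The relative entropy of $\mu_j$ with respect to Haar measure is $\mathrm{KL}_j=-\mu_j(H_j)-\Phi_j$. The Donsker–Varadhan inequality gives $-2\mathbb E\mu_j(H_j)\le\mathbb E\,\mathrm{KL}_j$. Hence $\mathbb E\,\mathrm{KL}_j\le2\alpha\|s\|^2$.

For two independent copies $M,M'$, put $D^2=\sum_e\min\{(M_e-M'_e)^2,1\}$. Under Haar measure, (5) also holds, so $D^2$ has mean $(2-o(1))\|s\|^2$. As $D$ is $C\|s\|_\infty$-Lipschitz, its variance is $O(\|s\|^2/N)$ and its mean is at least $1.2\|s\|$. Gaussian concentration and Donsker–Varadhan give
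$$\mathbb E\,\mu_j^{\otimes2}(D)\ge1.2\|s\|-Cb\sqrt{\mathbb E\,\mathrm{KL}_j/N}\ge\big(1.2-C\sqrt{B/N}\big)\|s\|\ge\|s\|.$$

Averaging $\Phi_{j+1}-\Phi_j$ over the next observation gives
$$\frac1{2N^2}\sum_e\log\mu_j^{\otimes2}\Big(\cosh\big(\beta\sigma(M_e-M_e')\big)e^{-\beta(M_e^2+M_e'^2)/2}\Big)\ge\frac{-\beta\|s\|^2/2+c\,\mu_j^{\otimes2}(D^2)}{N^2},$$
by Jensen's inequality. Take expectations and sum over $j$. ∎

We now regularize the repulsion between singular values. Put $\iota=N^{-2A-20}$ and
$$\kappa(y,z)=\tfrac12\log\big[((y-z)^2+\iota^2)((y+z)^2+\iota^2)\big],\qquad\mathcal E(s)=\log\big(c_N\pi(\operatorname{diag}s)\big)+\sum_{i<j}\kappa(s_i,s_j).$$
Then $w\le e^{\mathcal E}$, and $\mathcal E$ is symmetric and even in each coordinate.

For $J\subset\{2,\dots,N\}$, let $s^J$ be $s$ with all coordinates in $J$ set to $s_1$. Let $s^{(j)}$ be $s$ with its first coordinate replaced by $\operatorname{sign}(s_1)|s_j|$, where $\operatorname{sign}(0)=1$.

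**Lemma 7.** *Let $\|s\|,\|s'\|\le N$.*

*(i) The integral of $w$ over the cube of radius $\sqrt\iota$ around $s$ is at least $e^{\mathcal E(s)-CN\log N}$.*

*(ii) If $s'$ differs from $s$ only in its first coordinate, then*
$$\int_{|y-s_1'|\le\sqrt\iota}w(y,s_2,\dots,s_N)\,dy\ge w(s)\,e^{\mathcal E(s')-\mathcal E(s)-C\log N}.$$

*(iii) If $|J|=m$, then*
$$\mathcal E(s^J)-\mathcal E(s)\ge\sum_{j\in J}\big[\mathcal E(s)-\mathcal E(s^{(j)})\big]-Cm^2\log N.$$
*The same holds for $\mathcal E-a\|\cdot\|^2$, for any real $a$.*

*Proof.* A Cauchy variable $\xi$ of scale $\iota$ satisfies $\mathbb E\log|y+\xi|=\frac12\log(y^2+\iota^2)$. The sum or difference of two independent copies is Cauchy of scale $2\iota$. For $|y|\le2N$, conditioning the variables on $|\xi|\le\sqrt\iota$ lowers these expectations by at most $C\sqrt\iota\log N$. The conditioned density is at most $1/\iota$.

Perturb all coordinates of $s$ by such conditioned variables. Jensen's inequality and the Lipschitz bound on $\log\pi$ give (i). Perturbing only $s_1'$ gives (ii), because the factors of $w$ for pairs $i,j\ge2$ are common to both sides.

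For (iii), let $\mathsf Q_s$ be the probability proportional to $e^{-\sum_if(s_i)}\mathsf Q(df)$, and put $a_j=\int(f(s_j)-f(s_1))\,d\mathsf Q_s$. By Jensen's inequality, passing from $s$ to $s^J$ changes $\log\pi$ by at least $\sum_Ja_j$, and passing to $s^{(j)}$ changes it by at least $-a_j$. So $\log\pi$ satisfies (iii) with no error term. The pair terms involving an index outside $J\cup\{1\}$ agree on the two sides. The remaining $O(m^2)$ terms are each $O(\log N)$. Finally, $\|\cdot\|^2$ satisfies the relation with equality and no error term. ∎

We also need an exit bound. Suppose $S^\circ\subset S\subset\{\|M\|\le N\}$ and $S$ contains the unit neighbourhood of $S^\circ$. Start a local sampler from a sub-probability on $S$ that is bounded by a multiple $\bar\rho$ of $\rho$. By invariance its law stays below $\bar\rho$ at all times. Hence
$$\mathbb P(\text{exit from }S\text{ within }T\text{ steps})\le T\big(\bar\rho(S\setminus S^\circ)+e^{-N}\big). \tag{8}$$

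**Proof of Theorem 1.** Take $\theta^2=\varepsilon$ and $B=N^{2/3}$. Put
$$\Lambda=\varepsilon n\in[N\log N,\ N^{4/3}/\log^3N],\qquad W=\pi(\|M\|^2\le\varepsilon N^2).$$
Suppose that (a) fails with $c=c_0/3$.

*Step 1: contraction constrains the prior.* In the noise model, the integral of $we^\Phi$ over $\{\|s\|^2\le\varepsilon N^2\}$ has mean at most $W$. With probability at least $1-c_0$, this integral is at most $NW$ and is at least half of the full integral. On that event, Lemma 7(i) gives, for $\|s\|\le N$,
$$\Phi(s)\le-I(s),\qquad I(s):=\mathcal E(s)-\log W-CN\log N.$$
Here we used that $\Phi$ varies by at most $1$ on the cube. Since $\mathbb E\Phi_+\le1$, it follows that $\mathbb E\Phi(s)\le1-(1-c_0)I(s)$ whenever $I(s)>0$. Lemma 6 now yields
$$\mathcal E(s)\le\log W+C\Lambda+2\alpha\|s\|^2\qquad(\|s\|\le N), \tag{9}$$
$$\mathcal E(s)\le\log W+C\Lambda+(1-2c_0)\alpha\|s\|^2\qquad(s\in\mathcal R). \tag{10}$$

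*Step 2: the trap has enough mass.* Define
$$S=\{\|M\|_{op}\le b,\ \|M\|^2\le\Gamma\varepsilon N^2\},\qquad S^\circ=\{\|M\|_{op}\le b/2,\ \|M\|^2\le\Gamma\varepsilon N^2/2\}.$$
We use the same names for the corresponding sets of $s$.

Let $s$ maximize $\mathcal E_4=\mathcal E-4\alpha\|\cdot\|^2$ on $\{\|s\|\le N\}$, with $|s_1|=\|s\|_\infty$. Since $w\le e^{\mathcal E}$, we have $\mathcal E_4(s)\ge\log W-C\Lambda$. Then (9) gives $\|s\|^2\le C\varepsilon N^2$.

Suppose $|s_1|\ge b/4$, and take any $J$ of size $m=\lceil\Gamma\varepsilon N^2/x_1\rceil$. Then $\|s^J\|\le N$, and $m\le1+16\Gamma\Lambda/B$, so $m\log N=o(B)$. By maximality, $\mathcal E_4(s)\ge\mathcal E_4(s^{(j)})$. Lemma 7(iii) and (9) therefore give
$$2\alpha mx_1\le C\Lambda+Cm^2\log N.$$
The left side is at least $\beta\Gamma\Lambda$ and at least $\beta mB/16$, a contradiction. So $s\in S^\circ$, and Lemmas 7(i) and 5(ii) give
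$$\int_Swe^F\,ds\ge We^{-C\Lambda}. \tag{11}$$

*Step 3: the barrier.* Let $\nu(dM)\propto1_S\,e^\Psi\pi(dM)$, under which $s$ has density proportional to $1_Swe^F$. Put $\mathcal E_1=\mathcal E-(1-c_0)\alpha\|\cdot\|^2$, and call $s\in S$ *typical* if $\mathcal E_1(s)\ge\log W-C_1\Lambda$.

By Lemma 5(ii), $we^F\le e^{\mathcal E_1}$. So for $C_1$ large, (11) shows that atypical points have $\nu$-mass at most $e^{-\Lambda}$. By (10), typical points satisfy $\|s\|^2\le C\varepsilon N^2$.

Let $s$ be typical with $|s_1|=\|s\|_\infty>b/2$. Let $J$ index the $m=\lfloor\Gamma\Lambda/B\rfloor$ coordinates of smallest modulus. These satisfy $x_j\le2\|s\|^2/N=o(b^2)$, and $s^J\in\mathcal R$. By (10),
$$\mathcal E_1(s^J)-\mathcal E_1(s)\le C\Lambda-c_0\alpha mx_1.$$
Lemma 7(iii) then provides $j\in J$ with
$$\mathcal E_1(s)-\mathcal E_1(s^{(j)})\le C\Lambda/m+Cm\log N-c_0\alpha x_1\le-cB.$$
Adding Lemma 5(iii) gives $(\mathcal E+F)(s)\le(\mathcal E+F)(s^{(j)})-cB$. By Lemma 7(ii) and $|\partial_1F|\le N$,
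$$w(s)e^{F(s)}\le e^{-cB}\int(1_Swe^F)(y,s_2,\dots,s_N)\,dy.$$
Integrate over such $s$ and sum over the position of the largest coordinate. This loses a factor $2bN$, so
$$\nu(S\setminus S^\circ)\le e^{-cB}. \tag{12}$$

*Step 4: planting.* Draw $M^0\sim\nu$. Given $M^0$, set $Y_t=\theta$ and draw the entries $X_t$ independently from
$$\Pi_e=\frac{e^{-\beta(M^0_e-\theta)^2/2}}{N^2g(M^0)}.$$
The factor $g(M^0)^n$ in $\nu$ cancels these denominators. Hence the conditional law of $M^0$ given the data is exactly $\rho(\cdot\mid S)$.

Apply (8) with $\bar\rho=\rho/\rho(S)$ and average over the data. The probability of leaving $S$ within $T$ steps is at most $T(\nu(S\setminus S^\circ)+e^{-N})$. By (12) this is $o(1)$ for $T=e^{c'B}$.

By Markov's inequality and Lemma 5(i), some fixed $M^0$ has both $\|M^0\|_\infty=o(1)$ and conditional exit probability $o(1)$. Its distribution $\Pi$ satisfies $N^2\Pi_e=1+o(1)$ uniformly. Finally, $b/\|M^*\|_{op}=\sqrt{B/\Lambda}=o(1)$. This proves (b). ∎

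**Proof of Corollary 3.** Markov's inequality gives $W\ge1/2$. Since $\int w=1$, Lemma 7(i) implies (9) and (10) directly. Steps 2–4 apply unchanged. ∎

**Proof of Theorem 4.** Take $\theta^2=\log^{-3}N$ and $B=\min\{N^{2/3},1/q\}\ge\log^2N$. Let $S$ and $S^\circ$ be the Frobenius balls of radii $b$ and $b/2$. Note that $b=o(\theta N)$.

Put $\bar\rho=e^{H(0)-H}\pi$. Its mean over the data is $e^\Psi\pi$, so Lemma 5(ii) gives $\mathbb E\bar\rho(S\setminus S^\circ)\le e^{-\beta B/9}$.

The entries of $M^0\sim\pi_\tau$ are centred and uncorrelated, with variance at most $1/n$. Hence $\mathbb E\|M^0\|^2\le b^2/B$ and $\mathbb E|H(M^0)-H(0)|\le C$. With probability $1-o(1)$, therefore, $M^0\in S$ and $H(M^0)-H(0)\le\sqrt B$. Restricted to this event, the law of $M^0$ is at most $e^{\sqrt B}\bar\rho$. Now apply (8). ∎

### A.4 Proof of Theorem 2

Here $s_1\ge\dots\ge s_N\ge0$ and $U,V\in O(N)$, with a uniform random sign on each pair $(u_i,v_i)$. We keep $x_i$, $R_{ij}$, $\Delta_{ij}$ and (2). Other auxiliary symbols are defined afresh.

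Let $D_e$ count the observations of entry $e$, and let $\Xi_e$ be the sum of the residuals $Y_t-M^*_e$ at that entry. By Chernoff bounds and the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-1/N$, all row and column sums of $D$ are at most $3d$ and
$$\|D\|_\infty\le L,\qquad\|D-n\Pi\|_{op}+\|\Xi\|_{op}\le C\sqrt{dL}.$$
Fix such data, and let $\mathcal H=H+P$. Since $0\preceq\nabla^2P\preceq2Kq$, the function $\mathcal H$ is convex and
$$\|\nabla\mathcal H\|^2\le CK\mathcal H,\qquad\langle\nabla\mathcal H,M^*\rangle^2\le CKn\mathcal H,\qquad\langle\nabla\mathcal H,M\rangle\ge\mathcal H-\beta n/2. \tag{13}$$
With $\kappa=CKd$, every vector $y$ satisfies
$$\sum_j\nabla^2\mathcal H[yv_j^\top]\le\kappa\|y\|^2,\qquad\sum_j\nabla^2\mathcal H[u_jy^\top]\le\kappa\|y\|^2. \tag{14}$$

*Step 1: integration by parts.* Let $\mu$ be the law of $M(t)$ at a uniform time in $[1,T]$, and write $\mathbb E$ for expectation under $\mu$. By (13) and the quadratic term in (1), all fixed moments of $\mu$ and $\rho$ are polynomially bounded.

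If the Hessian of $-\log\rho$ is at least $-\lambda$ with $\lambda\ge1$, then the law of $M(1)$ has relative entropy at most $\lambda\int\|M-M(0)\|^2d\rho$ (Bobkov et al., 2001). Here $\lambda$ is polynomial in $N$. Entropy dissipation and convexity of Fisher information give
$$\mathbb E\|\nabla\log(d\mu/d\rho)\|^2\le N^{C'}/T.$$
By Cauchy–Schwarz, integration by parts formulas for $\rho$ then hold under $\mu$ with error $N^{C''}/\sqrt T$, for vector fields of polynomial size. We take $T$ large and omit these errors. They vanish if $\mu=\rho$.

We use two such formulas. For a locally Lipschitz matrix field $\mathcal X$,
$$\mathbb E\langle\nabla\mathcal H,\mathcal X\rangle=\mathbb E\,\mathcal D\mathcal X,\qquad\mathcal D\mathcal X:=\operatorname{div}\mathcal X+\langle\nabla\log\pi_\tau,\mathcal X\rangle. \tag{15}$$
For a field $\mathcal Z$ on $O(N)^2$, with divergence taken for Haar measure,
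$$\mathbb E\big[\mathcal Zf+f(\operatorname{div}\mathcal Z-\mathcal Z\mathcal H)\big]=0. \tag{16}$$
In (16), $f$ need only be differentiable along $\mathcal Z$, and the dependence on $s$ need only be measurable.

Put $\psi_i=s_iu_i^\top\nabla\mathcal H\,v_i$ and $Q_{ji}=\nabla^2\mathcal H[u_jv_i^\top]$. For $\chi=\chi(s)\ge0$, (16) gives $\mathbb E\chi R_{ij}^2\mathcal H=\mathbb E\chi(R_{ij}\mathcal H)^2\ge0$. By (2),
$$\mathbb E\chi(\psi_i+\psi_j)\le2\,\mathbb E\chi(x_iQ_{ji}+x_jQ_{ij}). \tag{17}$$
For weights $0\le w_i(s)\le3$, take $\chi=w_i$ and sum over $i\ne j$. Using (14) and $\sum_j\psi_j\ge-\beta n/2$, we get
$$\mathbb E\sum_iw_i\psi_i\le Cn+C\kappa\,\mathbb E\|M\|^2/N. \tag{18}$$

Finally, let $\mathcal X_h=(\tau^2+MM^\top)h(MM^\top)M$ and $\phi(x)=xh(x)$. Write $[h]_{ij}=(h(x_i)-h(x_j))/(x_i-x_j)$. The field $\sum_ip(s_i)u_iv_i^\top$ has divergence
$$\sum_ip'(s_i)+\sum_{i\ne j}\frac{s_ip(s_i)-s_jp(s_j)}{x_i-x_j}.$$
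Also, $[(\tau^2+x)\phi]_{ij}=\phi(x_i)+\phi(x_j)+\tau^2[\phi]_{ij}+x_ix_j[h]_{ij}$, while the prior contributes $-2(N+1)\sum_i\phi(x_i)$. The leading terms cancel, leaving
$$\mathcal D\mathcal X_h=\sum_{i\ne j}\big(\tau^2[\phi]_{ij}+x_ix_j[h]_{ij}\big)+O(N), \tag{19}$$
provided $\phi$ and $p'$ are bounded, as they are below.

*Step 2: the radial derivative.* Let $Z=\delta\sqrt n/(Kq)$, so that $\tau^2=o(Z)$. Take $h(x)=1/(Z+x)$ and put $m=\sum_ix_i/(Z+x_i)$. By (19),
$$\mathcal D\mathcal X_h\le\tau^2N^2/Z-m^2+CN.$$
If $m\ge N/2$, then also $\mathcal DM=N^2-2(N+1)\sum_ix_i/(\tau^2+x_i)\le0$.

Let $\chi$ equal $1$ for $m\le N/2$ and $0$ for $m\ge3N/4$, and be linear in between. Apply (15) to $\chi\mathcal X_h+(1-\chi)M$. The derivative of $\chi$ contributes $O(1)$. With $w_i=(Z-\tau^2)/(Z+x_i)$, we obtain
$$\mathbb E\langle\nabla\mathcal H,M\rangle\le\tau^2N^2/Z+CN+\mathbb E\chi\Big(\sum_iw_i\psi_i-m^2\Big).$$
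Where $\chi>0$, we have $\sum_iw_i\ge N/5$ and $\sum_iw_ix_i\le Zm$. Sum (17) with weights $\chi w_iw_j/\sum_lw_l$, and bound the missing diagonal terms by $\sum_iw_i^2|\psi_i|\le\|\nabla\mathcal H\|\sqrt{Zm}$. This gives
$$\mathbb E\chi\sum_iw_i\psi_i\le\frac CN\,\mathbb E\chi\big(\kappa Zm+\|\nabla\mathcal H\|^2/\kappa\big).$$
Maximizing over $m$ and using (13),
$$\mathbb E\langle\nabla\mathcal H,M\rangle\le\tau^2N^2/Z+C(\kappa Z/N)^2+CN+C\,\mathbb E\mathcal H/n.$$
The first term is at most $2L^{136}N^{2/3}\sqrt n\le\delta^2n$, and the second is $C\delta^2n$. Combining this with (13),
$$\mathbb E\mathcal H\le Cn,\qquad\mathbb E\|M\|^2\le CN^2/\delta,\qquad\mathbb E\langle\nabla\mathcal H,M\rangle\le C\delta^2n. \tag{20}$$

*Step 3: many singular values stay away from zero.* Let $z=k/(Kq)\ge\tau^2$, and take $h(x)=z^{-1}\min\{1,(2-x/z)_+\}$. Let $\chi$ equal $1$ for $s_{2k}\le\sqrt z/2$ and $0$ for $s_{2k}\ge\sqrt z$, and be linear in between. Where $\chi>0$, fewer than $2k=o(N)$ of the $x_i$ exceed $z$.

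If $x_i,x_j\le z$, then $[\phi]_{ij}=1/z$ and $[h]_{ij}=0$. In all cases, $|[\phi]_{ij}|\le2/z$ and $x_ix_j|[h]_{ij}|\le3\min(x_i,x_j)/z$. Hence (19) gives
$$\mathcal D(\chi\mathcal X_h)\ge\chi\,\frac{\tau^2N^2}{2z}-\frac{12k\|M\|^2}z-CN.$$
By (15), (18) and (20), the left side has mean at most $CKn/\delta$. Since $Kqz=k$,
$$\mu(s_{2k}\le\sqrt z/2)\le\frac{Ck}{\delta\tau^2}=CL^{-54}. \tag{21}$$

*Step 4: the derivative in the direction of $M^*$.* Put $s_0=\sqrt z/4$. Now let $\chi$ rise linearly from $0$ at $s_{2k}=s_0$ to $1$ at $s_{2k}=2s_0$.

Fix unit vectors $a,b$, with coordinates $a_j=\langle a,u_j\rangle$ and $b_j=\langle b,v_j\rangle$. Set
$$g_j=(1-x_j/s_0^2)_+,\qquad a'=\sum_jg_ja_ju_j,\qquad b'=\sum_jg_jb_jv_j.$$
Where $\chi>0$, every $i$ with $k<i\le2k$ has $g_i=0$, and $\|M^\top a'\|,\|Mb'\|\le s_0\le s_i$.

Write $y\wedge y'=yy'^\top-y'y^\top$. For these $i$, define $\mathcal Z_i$ by
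$$\mathcal Z_iU=(a'\wedge u_i)U,\qquad\mathcal Z_iV=(b'\wedge v_i)V.$$
Its divergence is $-(a_i+b_i)\sum_jg_j$, so $\mathcal Z_i\operatorname{div}\mathcal Z_i\ge-2N$. Taking $f=(\chi/s_i)(\operatorname{div}\mathcal Z_i-\mathcal Z_i\mathcal H)$ in (16) and dropping a square gives
$$\mathbb E\big[(\chi/s_i)\,\mathcal Z_i^2\mathcal H\big]\ge-2N/s_0. \tag{22}$$

We have $\mathcal Z_iu_i=a'$ and $\mathcal Z_ia'=-\|a'\|^2u_i-a_i\sum_jg_j^2a_ju_j$, and similarly on the right. It follows that
$$\mathcal Z_iM=(s_ia'-Mb')v_i^\top+u_i(s_ib'-M^\top a')^\top,$$
$$\mathcal Z_i^2M=2s_ia'b'^\top-a'a'^\top M-Mb'b'^\top+u_iy_i^\top+y_i'v_i^\top,\qquad\|y_i\|,\|y_i'\|\le Cs_i.$$
Expand $\mathcal Z_i^2\mathcal H=\nabla^2\mathcal H[\mathcal Z_iM]+\langle\nabla\mathcal H,\mathcal Z_i^2M\rangle$. By (14), $\sum_is_i^{-1}\nabla^2\mathcal H[\mathcal Z_iM]\le C\kappa s_k$. After division by $s_i$, the terms in $y_i,y_i'$ sum to at most $C\sqrt k\|\nabla\mathcal H\|$.

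Put $\bar s=k^{-1}\sum_{k<i\le2k}s_i^{-1}$ and $\mathcal Y=a'b'^\top-\frac{\bar s}2(a'a'^\top M+Mb'b'^\top)$. Averaging (22) over $i$ gives
$$-\mathbb E\chi\langle\nabla\mathcal H,\mathcal Y\rangle\le C\Big(\frac N{s_0}+\frac{\kappa\,\mathbb Es_k}k+\frac{\mathbb E\|\nabla\mathcal H\|}{\sqrt k}\Big). \tag{23}$$

We treat the remainder $\mathcal X=\chi(ab^\top-\mathcal Y)$ by (15). It is a sum of four terms $y(M)y'(M)^\top$, whose factors are bounded and $C/s_0$-Lipschitz. Indeed, a Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm with the same constant, and we apply this to the symmetric dilation of $M$. The differential of each term has rank at most $2N$ and norm at most $C/s_0$. Thus $|\operatorname{div}\mathcal X|\le CN/s_0$.

Next, $-\nabla\log\pi_\tau$ has singular values $2(N+1)s_j/(\tau^2+x_j)$. Since $1-g_j^2\le\min\{1,2x_j/s_0^2\}$ and $\bar s\le1/s_0$, we also have $|\langle\nabla\log\pi_\tau,\mathcal X\rangle|\le CN/s_0$. So (23) holds with $ab^\top$ in place of $\mathcal Y$.

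By (13), (20) and $s_k\le\|M\|/\sqrt k$, the right side of (23) is at most
$$C\big(\sqrt{Kn/k}+KdN\delta^{-1/2}k^{-3/2}\big)\le CL^{-7}d.$$
Sum over the singular value decomposition of $M^*$, using $\|M^*\|_*\le\sqrt rN\le LN$. By (13), (20) and (21), the event $\chi<1$ contributes at most $Cn\sqrt{KL^{-54}}=C\delta^2n$. Therefore $-\mathbb E\langle\nabla\mathcal H,M^*\rangle\le C\delta^2n$. With (20) and convexity,
$$\mathbb E\mathcal H(M)\le\mathcal H(M^*)+C\delta^2n. \tag{24}$$

*Step 5: from observed entries to all entries.* Write $M=M_1+M_2$, where $M_1$ collects the $m_1$ singular values above $\ell$. From (1) and (20),
$$\mathbb E\|M_1\|_*\le CL^7N,\qquad\mathbb E\|M_2\|^2\le CN^2/K,\qquad\mathbb Em_1\le CL^{56}.$$
Use the singular value decomposition to write $M_1-M^*=F_1F_2^\top$, with $\|F_1\|^2=\|F_2\|^2=\|M_1-M^*\|_*$. Let $\omega=L^{13}$. Call a row or column *heavy* if the corresponding row of $F_1$ or $F_2$ has squared norm above $\omega$. If $m_1>N/3$, call all of them heavy. Their number $m_2$ satisfies $\mathbb Em_2\le C\delta^2N$.

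Let $J$ be the zero-one matrix of entries lying in no heavy row or column, and let $\Delta=J\circ(M_1-M^*)$, where $\circ$ is the entrywise product. The factorization gives $\|\Delta\|_\infty\le\omega$ and $\|E\circ\Delta\|_{op}\le\omega\|E\|_{op}$ for every matrix $E$. Put
$$T_0=J\circ\Xi-(D-n\Pi)\circ\Delta,\qquad\|T_0\|_{op}\le C\omega\sqrt{dL}.$$
Expand the squares on the entries of $J$ and drop the square of $M_2$. On the other entries use $|Y_t-M^*_{X_t}|\le2$. This gives
$$\tfrac2\beta\big(H(M)-H(M^*)\big)\ge\langle D,\Delta\circ\Delta\rangle-2\langle\Xi,\Delta\rangle-2\langle T_0-n\Pi\circ\Delta,M_2\rangle-12dm_2.$$
The first two terms together are at least
$$\tfrac q2\|\Delta\|^2-CN\omega^2\sqrt{dL}\ge\tfrac q2\|\Delta\|^2-C\delta^2n.$$
Also, $\mathbb E|\langle n\Pi\circ\Delta,M_2\rangle|\le C\omega n/\sqrt K\le C\delta^2n$.

It remains to bound $f=\langle T_0,M_2\rangle$, which vanishes if $m_1>N/3$. The rotations $R_{ij}$ with $m_1<i<j$ fix $T_0$. Summing over them,
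$$\sum R_{ij}^2f=-(N-m_1-1)f,\qquad\sum(R_{ij}f)^2\le2\|T_0\|_{op}^2\|M_2\|^2.$$
Since $R_{ij}P=0$, formulas (16) and (2) give
$$\mathbb E\sum_{i<j}(R_{ij}\mathcal H)^2=\mathbb E\sum_{i<j}R_{ij}^2H\le6\beta d\,\mathbb E\|M\|^2+\beta Nn/2\le CdN^2/\delta.$$
Apply (16) to $R_{ij}f/(N-m_1-1)$, sum over $m_1<i<j$, and use Cauchy–Schwarz:
$$|\mathbb Ef|\le\frac CN\cdot\omega\sqrt{dL}\,\frac N{\sqrt K}\cdot N\sqrt{d/\delta}=C\delta^2n.$$
Hence $\mathbb EH(M)-H(M^*)\ge\frac{\beta q}4\mathbb E\|\Delta\|^2-C\delta^2n$.

Now $P(M)\ge\delta q\|M\|^2$ and $P(M^*)\le\delta^2n+\delta q\|M^*\|^2$. Substituting into (24),
$$\tfrac\beta4\,\mathbb E\|\Delta\|^2+\delta\big(\mathbb E\|M\|^2-\|M^*\|^2\big)\le C\delta^2N^2.$$
So both $\mathbb E\|\Delta\|^2$ and $\mathbb E\|M\|^2-\|M^*\|^2$ are at most $C\delta N^2$. Splitting $M-M^*$ into $\Delta$, $J\circ M_2$ and its heavy entries gives
$$|\mathbb E\langle M-M^*,M^*\rangle|\le N\,\mathbb E(\|\Delta\|+\|M_2\|)+\sqrt{N\,\mathbb Em_2\,\mathbb E\|M-M^*\|^2}\le C\sqrt\delta N^2.$$
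Finally,
$$\mathbb E\|M-M^*\|^2=\mathbb E\|M\|^2-\|M^*\|^2-2\,\mathbb E\langle M-M^*,M^*\rangle\le CL^{-3/2}N^2\le N^2/L.\qquad∎$$
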